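# A Leaky Sample Is Still Enough for Robust Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

RCP1 makes conformal prediction robust by running the model once on a noisy copy of the input. Its proof requires that the attacker know nothing about the noise. We ask what happens when the attacker sees a copy of the Gaussian noise with correlation $\rho$, and we find a phase transition. Below a positive, dimension-free threshold $\rho^*$, the certificate holds *with no loss at all*, for every model and data distribution, although the leak carries $\Theta(d)$ bits. The threshold never exceeds $1/\sqrt2$. When the radius $r$ is large compared with the noise level $\sigma$, it is asymptotic to $\sqrt{\pi/2}\,\ln 2\cdot\sigma/r$. We also determine the leading order of the coverage lost across the transition. As a consequence, Gaussian noise that is already in the data enlarges the certified radius, even when the attacker sees all of it.

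## 1 Introduction

Conformal prediction (CP) turns a model's scores into sets that contain the true label with probability $1-\alpha$. Robust CP keeps this promise when the test input is perturbed. Black-box methods achieve it through randomized smoothing, usually with many forward passes. Zargarbashi, Akhondzadeh and Bojchevski [1] showed that one pass suffices. Their method, RCP1, adds a single noise vector to each input and calibrates at a stricter level $\alpha'$.

All of the robustness then rests on one random vector. The authors note that the guarantee can fail if the attacker knows this vector. Between full secrecy and full disclosure lies a question: *how secret does the one sample have to be?*

We give the attacker a correlated copy of the noise. This models an analog side channel. It also models sensor noise that is present in an image before the attacker receives it. The natural response is to count only the hidden part of the noise, which shrinks the certified radius for every nonzero leak.

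We show that a small leak costs exactly nothing. The proof is a new extremal property of half-spaces: they remain the worst-case models even when the attacker may choose a direction after seeing the leak. The property fails at a threshold, whose asymptotic constant we determine. In that limit, the threshold is attained by a model with two opposite failure regions.

## 2 Background

**Single-sample robust CP.** Let $(X_i,Y_i)_{i\le n+1}$ be exchangeable, with $X_i\in\mathbb R^d$. Let $s$ be a measurable score, and let $Z_i\sim\gamma=\mathcal N(0,I_d)$ be independent. RCP1 sets $q$ to the $\lfloor\alpha'(n+1)\rfloor$-th smallest of the scores $s(X_i+\sigma Z_i,Y_i)$, $i\le n$, or to $-\infty$ if that index is zero. On input $\tilde x$ it returns $\{y:s(\tilde x+\sigma Z,y)\ge q\}$, where $Z=Z_{n+1}$.

Write $\varphi,\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. For an $\ell_2$ radius $r$, the levels are related by
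$$\mu=r/\sigma,\qquad \alpha=\bar\Phi(b),\qquad t=b+\mu,\qquad \alpha'=\bar\Phi(t).$$

**Threat model.** Let $Z=\rho U+\bar\rho V$, where $U,V\sim\gamma$ are independent, $0\le\rho<1$ and $\bar\rho=\sqrt{1-\rho^2}$. The attacker knows the model, the calibration data and their noise, the clean test pair, and $U$. It submits $X_{n+1}+\sigma\delta$ with $|\delta|\le\mu$.

Let $\alpha_\rho$ be the supremum of the miscoverage of RCP1 over all $d$, $n$, data distributions, scores and attackers. It is non-decreasing in $\rho$, since the attacker can add noise to $U$.

**Certified bounds.** The guarantee of [1] is $\alpha_0\le\alpha$, and half-spaces show that equality holds. Treating $\rho U$ as part of the data and applying the same guarantee gives
$$\alpha\le\alpha_\rho\le\bar\Phi(t-\mu/\bar\rho).\tag{1}$$
The upper bound exceeds $\alpha$ for every $\rho>0$. We know of no better bound in the literature.

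**Gaussian tools.** We use Hermite expansions and three standard facts.

- *Neyman–Pearson* [2]: if $|\delta|\le\mu$, then $\Pr[Z+\delta\in A]\le\bar\Phi(\bar\Phi^{-1}(\gamma(A))-\mu)$.
- *Hypercontractivity* [3]: $\|\mathbb E[F(Z)\mid U]\|_p\le\|F(Z)\|_{1+(p-1)\rho^2}$ for $p\ge1$.
- *Poincaré*: an $L$-Lipschitz function of $U$ has variance at most $L^2$.

## 3 A Small Leak Is Free

**High level view.** A leak helps the attacker choose among directions. For there to be a choice, the model must fail in several directions. These failure regions share the budget $\alpha'$, so each lies farther away than a single region would. For large radii, the gain is a Gaussian first moment and the cost is an entropy. Comparing the two shows that any counterexample must be close to a half-space. A separate local argument shows that no such set is a counterexample, which makes the result exact.

**The threshold.** Define
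$$\rho^*=\sup\{\rho:\alpha_\rho=\alpha\},\qquad c^*=\sqrt{\pi/2}\,\ln2\approx0.8687 .$$
The number $\rho^*$ depends only on $\alpha$ and $\mu$. For $c\ge0$ and $\lambda\le0$, let
$$G(c,\lambda)=\sup\ \mathbb E\max_i\big(c\langle e_i,U\rangle+\lambda_i\big).$$
The supremum is over finite families of unit vectors $e_i$, in any dimension, and numbers $\lambda_i\le\lambda$ with $\sum_ie^{\lambda_i}\le1$. Write $G(c)=G(c,0)$ and $\beta=\varphi(b)/\mu$.

**Proposition 1.** *Fix $\alpha\in(0,1)$.*

1. *For every $\mu>0$ we have $0<\rho^*\le1/\sqrt2$.*
2. *As $\mu\to\infty$, we have $\mu\rho^*\to c^*$. Equivalently, $\rho^*\sim c^*/\sqrt{2\ln(1/\alpha')}$.*
3. *If $\mu\to\infty$ and $\rho\mu\to c<\infty$, then $\alpha_\rho=\alpha+\beta\,(G(c)+o(1))$.*

On the scale of part 3, the upper bound in (1) has $c^2/2$ in place of $G(c)$. The true coefficient vanishes on the whole interval $[0,c^*]$.

**From coverage to sets.** For a Borel set $A\subseteq\mathbb R^d$, put
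$$g(u,\delta)=\Pr[Z+\delta\in A\mid U=u],\qquad \bar g(\delta)=\Pr[Z+\delta\in A],$$
$$W(A)=\mathbb E\max_{|\delta|=\mu}g(U,\delta),\qquad T(A)=\alpha+\kappa\,(\gamma(A)-\alpha'),$$
where $\kappa=\varphi(b)/\varphi(t)=e^{\mu t-\mu^2/2}$. Thus $T$ is the tangent at $\alpha'$ to the Neyman–Pearson bound.

Restricting $\delta$ to the sphere loses nothing, because in $A\times\mathbb R$ the extra coordinate absorbs any unused budget. Since $g$ is continuous, a measurable maximizer $\delta(u)$ exists.

**Lemma 1.** *With suprema over all dimensions,*
$$\sup_{\gamma(A)\le\alpha'}W(A)\ \le\ \alpha_\rho\ \le\ \alpha+\sup_A\,\big(W(A)-T(A)\big).$$
*Moreover, $\alpha_\rho=\alpha$ if and only if $W(A)\le T(A)$ for all $A$.*

*Proof.* Condition on everything except $U,V$, and let $A=\{z:s(X_{n+1}+\sigma z,Y_{n+1})<q\}$. Exchangeability gives $\mathbb E\gamma(A)\le\alpha'$, so $\mathbb ET(A)\le\alpha$. The miscoverage is at most $\mathbb EW(A\times\mathbb R)$. This proves the upper bound.

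Conversely, let all inputs be $0$, and assign sets $A_y$ to finitely many labels so that $\mathbb E\gamma(A_Y)=\alpha'$. Using one extra coordinate $z'$, give the point $\sigma(z,z')$ the score $\Phi(z')-1_{A_y}(z)$. As $n\to\infty$, we have $q\to0$, and the attacker achieves miscoverage tending to $\mathbb EW(A_Y)$. A single set, enlarged to measure $\alpha'$, gives the lower bound.

Finally, suppose $W(A)>T(A)$. Use $A$ with small probability $\theta$, and otherwise use a half-space whose measure restores the mean $\alpha'$. By tangency, $\mathbb EW(A_Y)=\alpha+\theta(W(A)-T(A))+O(\theta^2)>\alpha$. ∎

**Distance to a half-space.** For $\delta=\mu e$ with $|e|=1$, let $H_\delta=\{z:\langle e,z\rangle>t\}$. A change of measure gives
$$\Delta(\delta):=T(A)-\bar g(\delta)=\mathbb E\Big[1_{A\triangle H_\delta}(Z+\delta)\,\big|1-e^{-\mu(\langle e,Z\rangle-b)}\big|\Big].\tag{2}$$
Let $\Delta_*=\min_{|\delta|=\mu}\Delta(\delta)\ge0$.

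The next four lemmas are proved in Appendix B. Asymptotic statements concern sequences of $(d,A,\mu,\rho)$ with $\alpha$ fixed. No constant depends on $d$ or $A$.

**Lemma 2 (decoupling).** *For bounded measurable $h$, $\rho^2\le1/2$ and $K>0$,*
$$\mathbb E\sup_{|\xi|\le K}\big|\mathbb E[h(Z+\xi)\mid U]-\mathbb Eh(Z+\xi)\big|\le C_K\,\rho\,\|h\|_{L^2(\gamma)}.$$

**Lemma 3 (near a half-space).** *Suppose that $\mu$ is bounded away from $0$, $\rho\to0$, $\rho\mu$ is bounded and $\mu\Delta_*\to0$. Then eventually $W(A)\le T(A)$.*

**Lemma 4 (large radii).** *Suppose that $\mu\to\infty$, $\rho\mu\to c<\infty$, $W(A)\ge T(A)$, and $\Delta_*\ge|\lambda|\beta$ for a fixed $\lambda\le0$. Then $\limsup\,(W(A)-T(A))/\beta\le G(c,\lambda)$.*

**Lemma 5 (gain against entropy).** *If $c\le c^*$, then $G(c,\lambda)\le(1-c/c^*)\lambda$. If $c>c^*$, then $G(c)>0$.*

*Proof of Proposition 1.* **Part 1.** If $\rho^*=0$, Lemma 1 gives a sequence with $\rho\to0$ and $W(A)>T(A)$. Lemma 2, with $h=1_A$ and $K=\mu$, gives $W(A)\le T(A)-\Delta_*+C_\mu\rho$. Hence $\Delta_*\to0$, which contradicts Lemma 3. The bound $\rho^*\le1/\sqrt2$ follows from Proposition 2 in Section 4.

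**Part 3.** Half-spaces have $W\ge T$ at measure $\alpha'$, so the upper bound of Lemma 1 can be restricted to sets with $W\ge T$. Lemma 4 with $\lambda=0$ then gives the upper estimate.

For the lower estimate, fix an admissible family $(e_i,\lambda_i)$ and let
$$A=\bigcup_i\{z:\langle e_i,z\rangle>t_i\},\qquad t_i=\bar\Phi^{-1}(e^{\lambda_i}\alpha')=t-\frac{\lambda_i+o(1)}{\mu}.$$
Then $\gamma(A)\le\alpha'$. Choosing among the attacks $\mu e_i$ gives
$$W(A)\ge\mathbb E\max_i\bar\Phi\Big(\frac{t_i-\mu-\rho\langle e_i,U\rangle}{\bar\rho}\Big)=\alpha+\beta\Big(\mathbb E\max_i(c\langle e_i,U\rangle+\lambda_i)+o(1)\Big).$$

**Part 2.** Let $\rho=c/\mu$. If $c>c^*$, then part 3 and Lemma 5 give $\alpha_\rho>\alpha$ for large $\mu$.

If $c<c^*$, suppose that $W(A)>T(A)$ along a sequence with $\mu\to\infty$. By Lemma 3, $\mu\Delta_*$ does not tend to $0$. So $\Delta_*\ge|\lambda|\beta$ along a subsequence, for some $\lambda<0$. Lemmas 4 and 5 now give $0\le G(c,\lambda)<0$, a contradiction. Hence $\alpha_\rho=\alpha$ for large $\mu$. ∎

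### 3.1 Noise That Is Already in the Data

Suppose $X_i=X_i^0+\sigma_0U_i$, where the $U_i\sim\gamma$ are independent of each other and of the exchangeable pairs $(X_i^0,Y_i)$. The attacker sees both summands. The defender runs RCP1 unchanged, with secret noise of level $\sigma$. The radius certified by [1] is $\mu\sigma$.

**Corollary.** *If $\sigma_0/\sqrt{\sigma^2+\sigma_0^2}<\rho^*$, then coverage $1-\alpha$ holds at radius $\mu\sqrt{\sigma^2+\sigma_0^2}$. For larger $\sigma_0$, it holds at every radius below $\mu\sigma/\sqrt{1-(\rho^*)^2}$.*

*Proof.* Regard $X_i^0$ as the input and $\sigma_0U_i+\sigma Z_i$ as the smoothing noise. For larger $\sigma_0$, first move an independent part of $\sigma_0U_i$ into $X_i^0$. ∎

Up to the threshold, visible noise is therefore worth exactly as much as secret noise.

### 3.2 Extension to Bounded Losses

For a loss $h:\mathbb R^d\to[0,1]$, apply Lemma 1 to $A=\{(z,z'):\Phi(z')\le h(z)\}$. For $\rho<\rho^*$ and every attack, this gives
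$$\mathbb Eh(Z+\delta(U))\le\alpha+\kappa(\mathbb Eh(Z)-\alpha').$$
The bound is affine, so it can be averaged over the calibration data and the test point. Single-sample conformal risk control at level $\alpha'$ thus keeps robust risk $\alpha$ under the same leak.

## 4 Attacks

**Choosing among half-spaces.** Two opposite directions with equal weights give $G(c)\ge c\sqrt{2/\pi}-\ln2$, which is positive exactly when $c>c^*$.

Far above the threshold, many directions do better. Taking $\lceil e^{c^2/2}\rceil$ orthonormal directions with equal weights gives $G(c)\ge(1-o(1))c^2/2$ as $c\to\infty$. This matches (1). The construction is the opportunistic signalling of Liu and Viswanath [4].

**Polynomial attacks.** In high dimension the attacker can also spread its budget over all coordinates. We adapt Furon's polynomial watermarks [5].

**Proposition 2.** *For every integer $k\ge1$, we have $\alpha_\rho\ge\bar\Phi(t-\mu\sqrt k\,\rho^{k-1})$. Consequently $\rho^*\le1/\sqrt2$, and $\alpha_\rho\ge\bar\Phi\big(t-\mu/(\sqrt e\,\bar\rho)\big)$.*

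*Proof.* Let $h_k$ be the orthonormal Hermite polynomials, and fix a small $\eta>0$. Put $S(z)=d^{-1/2}\sum_jh_k(z_j)$ and $A=\{S>t+\eta\}$. By the central limit theorem, $\gamma(A)\le\alpha'$ for large $d$.

Use the attack $\delta_j=(\mu-\eta)h_{k-1}(U_j)/\sqrt d$, where subscripts now denote coordinates. It is within budget with probability tending to one; otherwise use $\delta=0$. We have $h_k'=\sqrt k\,h_{k-1}$ and $\mathbb E[h_{k-1}(Z_j)h_{k-1}(U_j)]=\rho^{k-1}$. Taylor's formula and the law of large numbers therefore give
$$S(Z+\delta)-S(Z)\to(\mu-\eta)\sqrt k\,\rho^{k-1}$$
in probability. Apply Lemma 1 and let $\eta\to0$.

The case $k=2$ gives $\rho^*\le1/\sqrt2$. For the last claim, choose $k$ with $\frac1{k+1}\le\bar\rho^2\le\frac1k$. Then $k\bar\rho^2\rho^{2k-2}\ge(\frac k{k+1})^k\ge1/e$. ∎

So in Section 3.1, no amount of visible noise improves the worst-case radius by more than a factor $\sqrt e$.

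**Digital leaks.** The form of the leak matters more than its size. Let $2^{-j}<\alpha'$ and $A=\{z:\operatorname{frac}(Lz_1)<2^{-j}\}$. For large $L$ we have $\gamma(A)\le\alpha'$. An attacker who knows the first $j$ bits of $\operatorname{frac}(Lz_1)$ always reaches $A$ with a shift below $1/L$.

A few well-chosen bits thus destroy coverage at every radius. The free Gaussian leak, in contrast, carries $d\log_2(1/\bar\rho)$ bits.

**Limitation: finite radii.** For fixed $\mu$ we prove that $\rho^*>0$, but we give no numerical lower bound. The expression $c^*/\mu$ is asymptotic and should not be used as a certificate at a finite radius. We report no experiments.

## 5 Conclusion

The one sample in RCP1 need not be entirely secret. Its certificate survives a Gaussian leak unchanged up to a dimension-free threshold, and fails beyond it. For large radii, the threshold is the point where learning the sign of one leaked coordinate pays for splitting the failure region in two.

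## A Related Work

Smoothing-based robust CP began with [6], and [7] reduced its sampling cost. RCP1 [1] and its extension to proxy certificates [8] use a single sample. Both assume that the attacker does not know that sample. Głuch and Urbanke [9] obtain black-box robustness from random partitions, which replace additive noise by a different mechanism.

Our attacker resembles a transmitter that knows part of the channel noise, as in dirty-paper coding [4, 10] and zero-bit watermarking [5, 11]. Those works study capacities, error exponents and local detection efficacy, and two of our attacks come from them. To our knowledge, neither the exact converse nor the threshold has appeared before.

Combining a compactness argument with a local second-order estimate follows Bianchi and Egnell [12]. The clustering in Lemma 4 is a form of concentration-compactness [13].

## B Proofs

Subscripts on $U,V,Z$ denote coordinates, and $\perp$ denotes all coordinates except the first.

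### B.1 Proof of Lemma 2

Let $h^{(k)}$ be the degree-$k$ Hermite component of $h$. The part of $h^{(k)}(\rho U+\bar\rho V)$ of degree $j$ in $V$ and degree $k-j$ in $U$ has squared norm
$$\binom kj\bar\rho^{2j}\rho^{2(k-j)}\|h^{(k)}\|^2.\tag{3}$$
For $k>j$, the coefficient is at most $(j+1)\rho^2$. Indeed, it is the probability of exactly $j$ successes in $k$ trials with failure probability $\rho^2$. That event forces a failure among the first $j+1$ trials.

Let $F=h(Z)-\mathbb E[h(Z)\mid V]$. By (3), its part of degree $j$ in $V$ has norm at most $\sqrt{j+1}\,\rho\|h\|$. The difference in the lemma equals
$$\mathbb E_V\big[F\,e^{\langle\xi,V\rangle/\bar\rho-|\xi|^2/(2\bar\rho^2)}\big].$$
The degree-$j$ part of the exponential has norm $(|\xi|/\bar\rho)^j/\sqrt{j!}$. Cauchy–Schwarz in each degree proves the claim with $C_K=\sum_j\sqrt{(j+1)/j!}\,(\sqrt2K)^j$. ∎

### B.2 Proof of Lemma 3

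Rotate so that $\delta_0=\mu e_1$ minimizes $\Delta$. Put
$$f(z)=1_A(z+\delta_0)-1\{z_1>b\},\qquad F(z)=|f(z)|\,|1-e^{-\mu(z_1-b)}|,\qquad \epsilon=\mu\Delta_*.$$
By (2), $\mathbb EF=\Delta_*$. If $\Delta_*=0$, then $A=H_{\delta_0}$ up to a null set and $W=T$. So assume $\Delta_*>0$.

Let $\Gamma(u)=\max_{|\delta|=\mu}g(u,\delta)-g(u,\delta_0)\ge0$. Then $W-T=\mathbb E\Gamma-\Delta_*$. We show that $\mathbb E\Gamma=o(\Delta_*)$.

**Step 1: typical leaks.** Let $\Delta_u=\mathbb E[F(Z)\mid U=u]$ and $\theta=7\rho^2$. We have $\mathbb EF^2\le1+e^{2\mu b+2\mu^2}$ and $\theta\mu^2=O(1)$. Hölder's inequality gives
$$\mathbb EF^{1+\theta}\le(\mathbb EF)^{1-\theta}(\mathbb EF^2)^\theta\le C\Delta_*^{1-\theta}.$$
By hypercontractivity, $\|\mu\Delta_U\|_8\le C\mu\Delta_*^{1-2\theta}\le C\epsilon^{1-2\theta}$. Hence the set
$$\mathcal U=\big\{u:\ |u_1|\le\sqrt{6\ln(1/\epsilon)},\ \ \mu\Delta_u\le\sqrt\epsilon\big\}$$
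satisfies $\Pr[U\notin\mathcal U]=O(\epsilon^3)$.

Define $\tau=(b-\rho u_1)/\bar\rho$ and $a=a(u)=\varphi(|\tau|+1)$. Since $\rho\to0$, we can choose $K$ with
$$\sup_{\mathcal U}(1+|\tau|)=o(K),\qquad K^2=o(\ln(1/\epsilon)).$$
In particular, $a\ge\epsilon^{o(1)}$ uniformly on $\mathcal U$.

**Step 2: the gain for one typical leak.** Let $D(u)=\mathbb E[f(\rho u+\bar\rho V)V]$. We claim that eventually
$$\Gamma(u)\le\mu|D_\perp(u)|^2/a(u)\qquad\text{for all }u\in\mathcal U.\tag{4}$$

Fix $u\in\mathcal U$. Put $m=\bar\rho\mu$ and $x(v)=m(\tau-v_1)$, and define
$$B=\{v:\rho u+\bar\rho v+\delta_0\in A\},\qquad B^+=B\cap\{v_1\le\tau\},\qquad B^-=\{v_1>\tau\}\setminus B.$$
Then $\Delta_u=\mathbb E[1_{B^+\cup B^-}(V)\,|e^{x(V)}-1|]$. Splitting $B^-$ at $x=-\epsilon^{1/4}$ gives
$$\gamma(B^-)\le C\epsilon^{1/4}/\mu.\tag{5}$$
For a unit vector $\nu$ and $L\ge1$, Hölder's inequality gives
$$\mathbb E\big[1_{B^+}e^{L|\langle\nu,V\rangle|}\big]\le\Delta_u^{1/3}\Big(\mathbb E\big[e^{3L|\langle\nu,V\rangle|/2}(e^x-1)^{-1/2};\,x>0\big]\Big)^{2/3}\le\frac{Ce^{CL^2}\epsilon^{1/6}}{\mu}.\tag{6}$$
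The last step uses $\int_0^\infty(e^x-1)^{-1/2}dx<\infty$ and $\sup_{v_1}\varphi(v_1)\,\mathbb E[e^{3L|\langle\nu,V\rangle|/2}\mid V_1=v_1]\le Ce^{CL^2}$.

Write $\delta=\delta_0+\bar\rho\zeta$. The condition $|\delta|=\mu$ gives $\zeta_1=-\bar\rho|\zeta|^2/(2\mu)$ and $|\zeta|\le2\mu/\bar\rho$. We have $g(u,\delta)=\Pr[V+\zeta\in B]$. By (5),
$$g(u,\delta_0)\ge\bar\Phi(\tau)-o(a/\mu).\tag{7}$$

*Case $|\zeta|\le1$.* With $\nu=\zeta/|\zeta|$, we have
$$\langle\zeta,V\rangle-\tfrac12|\zeta|^2\ \le\ e^{\langle\zeta,V\rangle-|\zeta|^2/2}-1\ \le\ \langle\zeta,V\rangle+|\zeta|^2e^{|\langle\nu,V\rangle|}.$$
Apply the left inequality on $B^-$ and the right one on $B^+$. The half-space $\{v_1>\tau\}$ loses at least $a|\zeta_1|$ under the shift. So (5) and (6) give
$$g(u,\delta)-g(u,\delta_0)\le-a|\zeta_1|+\langle D,\zeta\rangle+C\epsilon^{1/6}|\zeta|^2/\mu.$$
Also $|D_1|\le\gamma(B^+\cup B^-)^{1/2}=o(a)$. The right side is therefore at most
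$$-\frac{a|\zeta|^2}{4\mu}+|D_\perp||\zeta|\le\frac{\mu|D_\perp|^2}{a}.$$

*Case $1<|\zeta|\le K$.* The half-space loses at least $a\min(1,1/(3\mu))$. By (6), $\Pr[V+\zeta\in B^+]\le\epsilon^{1/6-o(1)}/\mu=o(a/\mu)$. With (7), this gives $g(u,\delta)<g(u,\delta_0)$.

*Case $|\zeta|>K$.* Here $\mu\ge K/3$, so $1+|\tau|=o(\mu)$. Put
$$w=me_1+\zeta,\qquad M=|w|,\qquad N=\langle w,V\rangle/M.$$
Then $M^2=m^2+\rho^2|\zeta|^2$ and $\rho|\zeta|=O(1)$, so $M-m=O(1/\mu)$. We cover the event $V+\zeta\in B$ by three events.

(a) The event $N>\tau+1/m$ has probability at most $\bar\Phi(\tau)-a/m$.

(b) Suppose that $N\le\tau+1/m$, that $v=V+\zeta$ lies in $B$, and that $x(v)>1$. The log-likelihood ratio of the shift is
$$\langle\zeta,v\rangle-\tfrac12|\zeta|^2=x(v)+MN-m\tau+\tfrac12\rho^2|\zeta|^2\le x(v)+C.$$
So this event has probability at most $C\,\mathbb E[1_{B^+}e^x;\,x>1]\le C\Delta_u=o(a/\mu)$.

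(c) Suppose that $N\le\tau+1/m$ and $V_1+\zeta_1\ge\tau-1/m$. The variables $S_-=V_1-N$ and $S_+=V_1+N$ are independent centered Gaussians. Their variances are $\vartheta^2$ and $4-\vartheta^2$, where $\vartheta=|e_1-w/M|\le2|\zeta|/m$. The event forces
$$S_-\ge|\zeta|^2/(4m),\qquad |S_+-2(\tau+1/m)|\le S_-.$$
Its probability is at most $C\vartheta e^{-|\zeta|^2/128}$. For $\vartheta\le1$ this follows from the bounded density of $S_+$. For $\vartheta>1$ the first inequality alone gives it. By the choice of $K$, this bound is $o(a/\mu)$.

Comparing the sum of the three bounds with (7) gives $g(u,\delta)<g(u,\delta_0)$. This proves (4).

**Step 3: the transverse gradient is small.** Let
$$\eta_{u_1}(z_\perp)=\mathbb E[f(Z)\mid U_1=u_1,Z_\perp=z_\perp],\qquad \bar\eta(z_\perp)=\mathbb E[f(Z)\mid Z_\perp=z_\perp].$$
Since $\delta_0$ maximizes $\bar g$ on the sphere, $\mathbb E[f(Z)Z_\perp]=0$. Thus $\bar\eta$ has no Hermite component of degree one. Applying (3) with $j=1$ to $\eta_{u_1}$ gives
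$$\mathbb E\big[|D_\perp|^2\mid U_1=u_1\big]\le\|\eta_{u_1}-\bar\eta\|^2+2\rho^2\|\eta_{u_1}\|^2.\tag{8}$$

Let $p_\rho(z\mid u)$ be the density of $Z_1$ given $U_1=u$. For $\rho^2\le1/10$, we have $p_\rho\le Ce^{-z^2/3+u^2/10}$ and $|\partial_\rho\ln p_\rho|\le C(1+z^2+u^2)$. Hence $p_\rho+|\partial_\rho p_\rho|\le Ce^{u^2/8-0.3z^2}$. Since $p_0=\varphi$, the right side of (8) is at most $C\rho^2e^{u_1^2/4}\|\psi\|^2$, where
$$\psi(z_\perp)=\int|f(z)|\,e^{-0.3z_1^2}\,dz_1.$$

We claim that $\psi(z_\perp)^2\le C\int F(z)\varphi(z_1)\,dz_1$. Since $\mu$ is bounded below, $|f|\min(1,|z_1-b|)\le CF$. On $|z_1-b|>1$, the claim follows from Cauchy–Schwarz, because $e^{-0.6z^2}/\varphi(z)$ is integrable. On $|z_1-b|\le1$, it follows because $|f|$ is an indicator, and a set of length $l$ has $\int|z_1-b|\,dz_1\ge l^2/4$.

Thus $\|\psi\|^2\le C\Delta_*$. Also $1/a(u)\le Ce^{2\rho^2u_1^2}$. Integrating (4) gives
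$$\mathbb E[\Gamma;\,U\in\mathcal U]\le C\mu\rho^2\Delta_*=o(\Delta_*).$$

**Step 4: atypical leaks.** The function $\Gamma$ is $(2\rho/\bar\rho)$-Lipschitz, so its standard deviation is $O(1/\mu)$. Moreover,
$$\Pr[U\in\mathcal U]\;\mathbb E\Gamma\le\mathbb E[\Gamma;\,U\in\mathcal U]+\operatorname{sd}(\Gamma).$$
Hence $\|\Gamma\|_2=O(1/\mu)$. By Cauchy–Schwarz, $\mathbb E[\Gamma;\,U\notin\mathcal U]=O(\epsilon^{3/2}/\mu)=o(\Delta_*)$. ∎

### B.3 Proof of Lemma 4

Pass to a subsequence that attains the limit superior. We take further subsequences freely. For fixed $x$,
$$\kappa\alpha'\sim\beta,\qquad \bar\Phi(t+x/\mu)\sim e^{-x}\alpha',\qquad \bar\Phi(b+x/\mu)=\alpha-\beta(x+o(1)).$$

Let $\delta(u)=\mu e(u)$ be an optimal attack, and write $g^*(u)=g(u,\delta(u))$. The variable $N=\langle e(U),V\rangle$ is standard normal and independent of $U$. We have
$$g^*(U)=\mathbb E[1_A(Z)\ell(N)\mid U],\qquad \ell(y)=e^{\mu y/\bar\rho-\mu^2/(2\bar\rho^2)}.$$
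Since $\mu/\bar\rho=\mu+(c^2/2+o(1))/\mu$,
$$\ell(t+x/\mu)\sim\kappa e^x,\qquad \mathbb E[\ell(N);\,N>t+x/\mu]=\alpha+\beta(c^2/2-x+o(1)).\tag{9}$$

Taking $x=-1$ gives $T\le W\le\alpha+O(\beta)+\kappa\gamma(A)/2$. So $\gamma(A)/\alpha'$ is bounded, and we may assume that it tends to a limit $w$. Then $T=\alpha+\beta(w-1+o(1))$.

**Step 1: clusters.** Fix a large $k\ge2|\lambda|$ and a small $\eta>0$. Define $R$ by $e^{-R^2/16}=\eta$. Call a point $\delta$ of the sphere *heavy* if $\Pr[|\delta(U)-\delta|\le R]\ge\eta$.

Take the largest $J$ for which some subsequence has $J$ heavy points whose mutual distances tend to infinity. Then $0\le J\le1/\eta$. By maximality, along that subsequence all heavy points lie within a fixed distance $K\ge R$ of these centers.

Let $S_i$ be the event that $\delta(U)$ is within $K$ of center $i$. These events are eventually disjoint, and each has probability at least $\eta$. On the remaining event $S_0$, the point $\delta(U)$ is not heavy.

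**Step 2: unclustered attacks lose.** Let $U'$ be a conditionally independent copy of $U$ given $Z$. Primes denote the corresponding objects, such as $e'=e(U')$. The vectors $U,U'$ have correlation $\rho^2$. Gaussian regression gives
$$\sqrt{1+\rho^2}\,N=\langle e,Z^0\rangle+\rho\chi,\qquad \sqrt{1+\rho^2}\,N'=\langle e',Z^0\rangle+\rho\chi'.$$
Here $Z^0\sim\gamma$ is independent of $(U,U')$. The variable $\chi=\langle e,U'-\rho^2U\rangle/\sqrt{1-\rho^4}$ is standard normal, and so is its symmetric counterpart $\chi'$.

Put $\bar\chi=(\chi+\chi')/2$ and $y=t-k/\mu-\rho\bar\chi$. If $N,N'\ge t-k/\mu$, then $\langle(e+e')/2,Z^0\rangle\ge y$. Outside an event of probability $o(\alpha')$, we have $|\bar\chi|\le2\mu$ and hence $y\ge\mu/2$.

We have $|(e+e')/2|^2=1-|e-e'|^2/4$. The ratio $\varphi/\bar\Phi$ is increasing, and it is at most $t+1$ on $(-\infty,t]$. So, outside the exceptional event,
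$$\Pr[N,N'\ge t-k/\mu\mid U,U']\le\bar\Phi(y)\,e^{-y^2|e-e'|^2/8}\le C_k\,\alpha'\,e^{C|\bar\chi|}\,e^{-|\delta(U)-\delta(U')|^2/32}.\tag{10}$$

The Gaussian kernel is positive definite. Hence
$$1_{S_0}1_{S_0'}\,e^{-|\delta(U)-\delta(U')|^2/16}=\langle\Psi(U),\Psi(U')\rangle$$
for a Hilbert-valued $\Psi$ of norm at most one. By Hermite expansion, its mean is at most $\|\mathbb E\Psi\|^2+\rho^2$. Since $\delta(U)$ is not heavy on $S_0$, we have $\|\mathbb E\Psi\|^2\le2\eta$.

Let $E=S_0\cap\{N\ge t-k/\mu\}$. Cauchy–Schwarz in (10) gives $\Pr[E\cap E']\le(C_k\sqrt\eta+o(1))\alpha'$. Since $\Pr[E\cap E']=\mathbb E\big[\Pr[E\mid Z]^2\big]$, a second application gives
$$\Pr[E,\,Z\in A]\le\sqrt{\gamma(A)\Pr[E\cap E']}\le(C_k\eta^{1/4}+o(1))\alpha'.$$
Now split $\mathbb E[1_A(Z)\ell(N);S_0]$ at $N=t\pm k/\mu$ and use (9). This yields
$$\frac{\mathbb E[g^*-T;\,S_0]}\beta\le\Pr[S_0]\,(c^2/2+1-k)+C_k\eta^{1/4}+we^{-k}+o(1).\tag{11}$$
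The constant $C_k$ does not depend on $\eta$.

**Step 3: each cluster acts as a half-space.** Let $\delta_i=\mu e_i$ minimize $\Delta$ over the points of the sphere within $K$ of center $i$. Put $\lambda_i=-\lim\Delta(\delta_i)/\beta\le\lambda$.

Lemma 2, applied to $1_A(\cdot+\delta_i)$, gives $\mathbb E[g^*-T;S_i]\le-\eta\Delta(\delta_i)+O(\beta)$. Together with (11) and $W\ge T$, this shows that every $\lambda_i$ is finite.

By (2), the function $f_i=(1_A-1_{H_{\delta_i}})(\cdot+\delta_i)$ then satisfies
$$\|f_i\|^2\le\Pr[|Z_1-b|\le1/\mu]+2\Delta(\delta_i)\to0.$$
By Lemma 2, its contribution to $g(U,\delta)-\bar g(\delta)$, maximized over $|\delta-\delta_i|\le2K$, is $o(\beta)$ in $L^1$.

For such $\delta$ on the sphere, $\xi=\langle e_i,\delta-\delta_i\rangle$ is $O(1/\mu)$. So the half-space $H_{\delta_i}$ contributes
$$\bar\Phi\Big(\frac{b-\xi-\rho\langle e_i,U\rangle}{\bar\rho}\Big)-\bar\Phi(b-\xi)=\varphi(b)\rho\langle e_i,U\rangle+O\Big(\frac{1+\langle e_i,U\rangle^2}{\mu^2}\Big).$$
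On $S_i$ we also have $\bar g(\delta(U))-T\le-\Delta(\delta_i)$. Therefore
$$\mathbb E[g^*-T;\,S_i]/\beta\le\mathbb E[\lambda_i+c\langle e_i,U\rangle;\,S_i]+o(1).\tag{12}$$

**Step 4: the clusters share one budget.** Fix $l>0$. Let $A_i=A\cap\{z:\langle e_i,z\rangle\ge t-l/\mu\}$ and $w_i=\lim\gamma(A_i)/\alpha'$. The calculation in (10), with $\rho=0$ and fixed directions, shows that $\gamma(A_i\cap A_j)=o(\alpha')$ for $i\ne j$. Hence $\sum_iw_i\le w$.

Apply Neyman–Pearson to $A_i$, and bound the likelihood ratio by $\kappa e^{-l}$ on $A\setminus A_i$. This gives
$$w-1+\lambda_i=\lim\frac{\bar g(\delta_i)-\alpha}\beta\le\ln w_i+we^{-l}.$$
Exponentiate, sum over $i$, and let $l\to\infty$. We obtain $\sum_ie^{\lambda_i}\le we^{1-w}\le1$.

**Step 5: assembly.** Add any unit vector $e_0$ to the family, with $\lambda_0=-k/2$. After $\ln(1+e^{-k/2})$ is subtracted from every $\lambda_i$, the family is admissible for $G(c,\lambda)$. Summing (11) and (12) gives
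$$\limsup\frac{W-T}\beta\le G(c,\lambda)+e^{-k/2}+\mathbb E\big(c^2/2+1-k/2-cU_1\big)_++C_k\eta^{1/4}+we^{-k}.$$
Let $\eta\to0$ and then $k\to\infty$. ∎

### B.4 Proof of Lemma 5

Let $I(x)=\varphi(\Phi^{-1}(x))$, and let $h$ be the binary entropy in nats.

**Two outcomes.** We first show that $2c^*I\le h$. The difference $F=h-2c^*I$ is symmetric about $1/2$, with $F(0)=F(1/2)=F'(1/2)=0$. Since $I''=-1/I$, the sign of $F''$ is that of
$$2c^*-\frac{I(x)}{x(1-x)}=2c^*-\frac{\varphi(z)}{\bar\Phi(z)}-\frac{\varphi(-z)}{\bar\Phi(-z)},\qquad z=\Phi^{-1}(x).$$
The function $\varphi/\bar\Phi$ is convex [14], so this expression decreases in $|z|$. At $z=0$ it equals $2c^*-4/\sqrt{2\pi}>0$.

Thus $F$ is first concave and then convex on $[0,1/2]$. It is nonnegative on the convex piece by tangency at $1/2$. It is nonnegative on the concave piece because it is nonnegative at both endpoints.

**Many outcomes.** For a probability vector $p$ with entropy $H(p)$, we have $\sum_ih(p_i)\le2H(p)$. This is the entropy–extropy inequality [15], and we include the short argument.

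The claim is that $\sum_iv(p_i)\ge0$, where $v(x)=-x\ln x+(1-x)\ln(1-x)$. On $[0,1/2]$, the function $v$ is concave and vanishes at both ends, so it is nonnegative and subadditive there. This settles the case where all $p_i\le1/2$. If instead $p_1>1/2$, then $\sum_{i>1}v(p_i)\ge v(1-p_1)=-v(p_1)$.

Combining the two inequalities gives $c^*\sum_iI(p_i)\le H(p)$.

**The bound on $G$.** For an admissible family, let $p_i$ be the probability that index $i$ attains the maximum, with ties broken in a fixed way. The integral of a standard normal variable over an event of probability $p_i$ is at most $I(p_i)$. So the objective is at most
$$\sum_ip_i\lambda_i+(c/c^*)H(p).$$
We have $\sum_ip_i\lambda_i\le\lambda$, and Gibbs' inequality gives $\sum_ip_i\lambda_i\le-H(p)$. For $c\le c^*$, average these two bounds with weights $1-c/c^*$ and $c/c^*$. This yields $G(c,\lambda)\le(1-c/c^*)\lambda$.

For $c>c^*$, the family $\pm e_1$ with $\lambda_i=-\ln2$ gives $G(c)\ge c\sqrt{2/\pi}-\ln2>0$. ∎
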